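# A short proof of local efficiency for the central mean subspace, under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Ma and Zhu (2014) stated that their estimators of the central mean subspace are asymptotically normal with fixed, parametric or semiparametric variance weights, and efficient when the weights are correct. We give one short proof for all three cases. It writes the estimating function as a quadratic form in the responses and treats a kernel estimate of the variance as a parameter in a small Hilbert ball. The result concerns root-$n$-consistent roots and preliminary estimators. The published conditions cannot be kept as they stand, because we show that the conclusion fails at the recommended bandwidths. We use instead a corrected bandwidth condition, a regular support for the index, local polynomials with a non-negative Lipschitz kernel, bounded weights and slightly stronger moment conditions. We do not claim that every change is necessary.

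*Keywords*: Dimension reduction; Estimating equations; Gaussian comparison; Local polynomial regression; Semiparametric efficiency

## 1. Introduction

A regression with many covariates becomes manageable when the mean of the response $Y$ depends on the covariate vector $\mathbf x$ through a few linear combinations $\boldsymbol\beta^{\mathrm T}\mathbf x$. The smallest column space of such a matrix $\boldsymbol\beta$ is the central mean subspace of Cook and Li (2002). Building on Ma and Zhu (2012, 2013), Ma and Zhu (2014) found its efficient score and proposed three estimators, which differ in how the error variance is modelled. Their theorems 1–3 assert that each estimator is asymptotically normal, and efficient if the variance model is right. Luo *et al.* (2014) obtained the same score in a wider framework but left the asymptotic proofs aside. The only proof of the three theorems that we know of is in the on-line supplement to Ma and Zhu (2014). We have not had access to it, so our comparisons are with the established methods.

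There are three such methods. The first derives uniform rates for the kernel estimators, linearizes their ratios and projects the resulting $U$-statistics (Newey and McFadden, 1994). The second places the estimated functions in a class of small entropy (Andrews, 1994), which usually requires control of their derivatives. The third splits the sample (Chernozhukov *et al.*, 2018) and so changes the estimator; Chen *et al.* (2022) avoided splitting under a stability condition. The present problem is awkward for all three, because the smoothers are nested. Residuals from one regression are smoothed to give weights, the weights are smoothed again, and every stage involves an estimated index.

Our purpose is to show that the nesting need not be unravelled. For given covariates and weights, the estimating function is a quadratic form in the responses. Moreover, Fourier inversion writes the noise in the estimated variance as a small linear functional of a Hilbert space parameter. The semiparametric case thereby becomes a parametric one, and one dimension-free inequality handles all the estimated arguments together. We need no linearization of ratios, $U$-statistic projection, entropy bound or derivative of a smoother with respect to $\boldsymbol\beta$.

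The tools themselves are not new. The Fourier device goes back to Parzen (1962), and the use of smoothing matrices follows Speckman (1988). The inequality is a form of the contraction principle of Bartlett and Mendelson (2002) and Maurer (2016), and the decoupling step is standard (Vershynin, 2018, section 6.1).

We obtain the conclusions of all three theorems, with one sign corrected, but not under the published conditions word for word. That would be impossible, as proposition 1 shows. We also make a few restrictions that we have not shown to be necessary, and Section 4 lists them.

Section 2 recalls the efficient score. Section 3 states the theorem and the counterexample, and Section 4 discusses their scope. The conditions and all the proofs are in Appendix A.

## 2. Semiparametric model and efficient score

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x\in\mathbb R^p$ and

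$$Y=m(\mathbf z)+\varepsilon,\qquad \mathbf z=\boldsymbol\beta^{\mathrm T}\mathbf x,\qquad E(\varepsilon|\mathbf x)=0,\qquad E(\varepsilon^2|\mathbf x)=\sigma^2(\mathbf x).\tag{1}$$

The $p\times d$ matrix $\boldsymbol\beta$ has the identity as its upper $d\times d$ block, and $\operatorname{vecl}(\boldsymbol\beta)$ lists its other entries. Write $\mathbf m_1$ for the gradient of $m$. For a positive working weight $w=w(\mathbf x)$, define

$$\mathbf q=\operatorname{vecl}\left[\left\{\mathbf x-\frac{E(\mathbf xw|\mathbf z)}{E(w|\mathbf z)}\right\}\mathbf m_1^{\mathrm T}(\mathbf z)\right],\qquad \mathbf S=\varepsilon w\mathbf q,$$

$$\mathbf A=E\{\partial\mathbf S/\partial\operatorname{vecl}(\boldsymbol\beta)^{\mathrm T}\},\qquad \mathbf B=E(\mathbf S\mathbf S^{\mathrm T}).$$

Terms of the derivative that retain the factor $\varepsilon$ have mean 0, and $E(w\mathbf q|\mathbf z)=\mathbf 0$. Hence

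$$\mathbf A=-E\{w\mathbf q\operatorname{vecl}(\mathbf x\mathbf m_1^{\mathrm T})^{\mathrm T}\}=-E(w\mathbf q\mathbf q^{\mathrm T}).\tag{2}$$

When $w=1/\sigma^2$, we have $-\mathbf A=\mathbf B$, and $\mathbf S$ is the efficient score $\mathbf S_{\mathrm{eff}}$ of Ma and Zhu (2014). Appendix A.1 verifies this. Statements about efficiency presuppose, as usual, that the model has square integrable scores.

## 3. Locally efficient estimation of the central mean subspace

### 3.1. The estimating equation

The estimator solves, in $\mathbf b$,

$$\mathbf U_n(\mathbf b)=\sum_{i=1}^n\operatorname{vecl}\left[\{Y_i-\hat m(\mathbf b^{\mathrm T}\mathbf x_i)\}\hat w_i\left\{\mathbf x_i-\frac{\hat E(\mathbf x\hat w|\mathbf b^{\mathrm T}\mathbf x_i)}{\hat E(\hat w|\mathbf b^{\mathrm T}\mathbf x_i)}\right\}\hat{\mathbf m}_1^{\mathrm T}(\mathbf b^{\mathrm T}\mathbf x_i)\right]=\mathbf 0.\tag{3}$$

Fix an even order $r\geqslant2$ and a product kernel $K$. We obtain $\hat m$ and $\hat{\mathbf m}_1$ from a local polynomial of degree $r-1$ with bandwidth $h_1$. The regressions of $\hat w$ and $\mathbf x\hat w$ use degree $r-2$ and bandwidths $h_2$ and $h_3$. For $r=2$ these are exactly the local linear and kernel estimators of Ma and Zhu (2014). Remark 2 explains the choice for $r>2$.

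Each regression may be refitted at every $\mathbf b$, or fitted once at a root-$n$-consistent initial value. The proof covers both versions.

### 3.2. Fixed, parametric and semiparametric forms of $w(\mathbf x)$

The following cases correspond to theorems 1, 2 and 3 of Ma and Zhu (2014).

(a) The weight is a known function, and $\hat w_i=w(\mathbf x_i)$.

(b) The weight is $\hat w_i=w(\mathbf x_i,\hat{\boldsymbol\zeta})$, where $\hat{\boldsymbol\zeta}$ is root $n$ consistent for some $\boldsymbol\zeta$. Here $w=w(\mathbf x,\boldsymbol\zeta)$.

(c) The weight is $\hat w_i=1/\hat v_i$, where $\hat v_i$ is the fitted value from regressing squared residuals on an index $\boldsymbol\xi$ of dimension at most $d$, with degree $r-2$ and bandwidth $h_4$. The residuals are $\tilde\varepsilon_i=Y_i-\hat m(\tilde{\boldsymbol\beta}^{\mathrm T}\mathbf x_i)$, with $\tilde{\boldsymbol\beta}$ root $n$ consistent. The index is either a known function of $\mathbf x$, or $\boldsymbol\gamma^{\mathrm T}\mathbf x$ with a root-$n$-consistent estimate substituted for $\boldsymbol\gamma$. Here $w=1/v$, where $v=E(\varepsilon^2|\boldsymbol\xi)$.

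**Theorem 1.** Suppose that conditions C1–C5 in Appendix A.2 hold, in any of cases (a)–(c). For every fixed $R$, uniformly over $\|\mathbf b-\boldsymbol\beta\|\leqslant R/\sqrt n$,

$$\mathbf U_n(\mathbf b)=\sum_{i=1}^n\mathbf S_i+n\mathbf A\operatorname{vecl}(\mathbf b-\boldsymbol\beta)+o_p(\sqrt n).\tag{4}$$

There is a root-$n$-consistent sequence $\hat{\boldsymbol\beta}$ that solves equation (3) with probability tending to 1, and every such sequence satisfies

$$\sqrt n\operatorname{vecl}(\hat{\boldsymbol\beta}-\boldsymbol\beta)\to N\{\mathbf 0,\mathbf A^{-1}\mathbf B(\mathbf A^{-1})^{\mathrm T}\}$$

in distribution. If $w=1/\sigma^2$, then $-\mathbf A=\mathbf B=E(\mathbf S_{\mathrm{eff}}\mathbf S_{\mathrm{eff}}^{\mathrm T})$ and $\hat{\boldsymbol\beta}$ is efficient.

*Remark 1.* The published statements have $\mathbf A=\mathbf B$, a sign slip that does not affect the variance. They do not say which root is meant, and we take the local one. The root nearest to any root-$n$-consistent initial value qualifies. The published conditions also do not restrict the bandwidth used to estimate $\boldsymbol\gamma$, so we state the rate of that estimator as a hypothesis.

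*Remark 2.* For $r>2$, Ma and Zhu (2014) combined a local linear fit with a kernel of order $r$. That fit need not exist. Take $d=1$, a uniform index and an interior point $z_0$. The coefficient of the squared slope in the least squares criterion is proportional to $\sum_i(z_i-z_0)^2K\{(z_i-z_0)/h_1\}$, whose terms have mean 0. By the central limit theorem it is negative with probability tending to $\frac12$, and then the criterion has no minimum. Raising the polynomial degree is the usual way to obtain bias of order $r$ (Ruppert and Wand, 1994).

### 3.3. Bandwidths

In our notation, the published bandwidth condition is

$$nh_k^{2r}h_l^{2r}\to0,\qquad nh_1^{2r-2}h_l^{2r}\to0,\qquad nh_k^dh_l^d\to\infty\qquad(1\leqslant k<l\leqslant4),\tag{5}$$

and the recommended orders are $n^{-1/(d+2)}$ for $h_1$ and $n^{-1/(d+4)}$ for the others. At that order of $h_1$ the variance of $\hat{\mathbf m}_1$ does not tend to 0, and this changes the limit.

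**Proposition 1.** Let $\boldsymbol\beta=(1,0)^{\mathrm T}$ and $Y=X_1+\varepsilon$. Suppose that $X_1$ is uniform on $[-\sqrt3,\sqrt3]$, $X_2$ is a fair random sign and $\varepsilon$ is standard normal, all independently. Take $w=1$, $r=2$, the biweight kernel, $h_1=n^{-1/3}$ and $h_2=h_3=h_4=n^{-1/5}$, and refit the regressions at every $\mathbf b$. Then the conditions of Ma and Zhu (2014) hold on the support of the index, and $\mathbf A^{-1}\mathbf B(\mathbf A^{-1})^{\mathrm T}=1$. Root-$n$-consistent roots exist, but for none of them is $\sqrt n\operatorname{vecl}(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ asymptotically standard normal.

*Remark 3.* Our condition C5 stays close to condition (5).

- If $d\geqslant2$ and the bandwidths have a common order, condition (5) implies C5.
- If $r=2$ and $d\leqslant2$, it implies C5 once we add $h_k\to0$, $nh_k^4\to\infty$ and $nh_1^8\to0$.
- For $r=2$, C5 admits the common bandwidth $n^{-1/(d+4)}$ for $d=1,2,3$, whereas condition (5) excludes it for $d=3$.

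## 4. Discussion

The proof uses the distribution of the index only at the true $\boldsymbol\beta$. It allows discrete covariates provided that the index has a density, and it needs no trimming. The boundary does have to be treated, since a density that is bounded away from 0 on its support cannot be continuous on the whole space.

Proposition 1 and remark 2 show that the published hypotheses need repair, but not that our repair is the smallest possible. Theorem 1 does not cover the following situations, in some of which its conclusion may remain true:

- bandwidths that satisfy condition (5) but not C5, such as $nh_1^{4r}\not\to0$, or $d=1$ with $h_1$ between $n^{-1/3}$ and $n^{-1/4}$;
- kernels that jump or change sign, irregular supports, and working weights not bounded away from 0 and $\infty$;
- distributions that have the published fourth moments but violate the remaining parts of C4, which are automatic for bounded covariates.

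## Appendix A

### A.1. Derivation of the efficient score

Let $\lambda$ be the location score of the conditional error density, so that $E(\lambda|\mathbf x)=0$ and $E(\varepsilon\lambda|\mathbf x)=1$. The score for $\boldsymbol\beta$ is $\mathbf S_\beta=\lambda\operatorname{vecl}(\mathbf x\mathbf m_1^{\mathrm T})$. Varying the law of $\mathbf x$, the error law and $m$ gives three kinds of nuisance score:

- centred functions of $\mathbf x$;
- functions $f$ with $E(f|\mathbf x)=E(\varepsilon f|\mathbf x)=0$;
- functions $\lambda a(\mathbf z)$.

Their closed span $\Lambda$ consists of all centred $f\in L_2$ for which $E(\varepsilon f|\mathbf x)$ is a function of $\mathbf z$. Indeed, each kind has this property. Conversely, if $E(\varepsilon f|\mathbf x)=a(\mathbf z)$, then $f-\varepsilon a/\sigma^2$ is a sum of the first two kinds. For bounded $a$, the function $\varepsilon a/\sigma^2-\lambda a$ is of the second kind, and truncation handles general $a$.

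Now take $w=1/\sigma^2$. Then $E\{\varepsilon(\mathbf S_\beta-\mathbf S)|\mathbf x\}=\operatorname{vecl}(\mathbf x\mathbf m_1^{\mathrm T})-\mathbf q$ is a function of $\mathbf z$, so $\mathbf S_\beta-\mathbf S$ has components in $\Lambda$. Also $E(\mathbf Sf)=E\{w\mathbf qE(\varepsilon f|\mathbf x)\}=\mathbf 0$ for $f\in\Lambda$. Thus $\mathbf S=\mathbf S_{\mathrm{eff}}$.

### A.2. Regularity conditions

Requirements that involve $\boldsymbol\xi$, $v$ or $h_4$ apply only in case (c).

*Condition C1.* The univariate kernel is symmetric, non-negative and Lipschitz on $\mathbb R$. It is positive at 0 and vanishes outside $[-1,1]$.

*Condition C2.* The functions $\sigma^2$ and $w$ are bounded away from 0 and $\infty$, and $\mathbf A$ is non-singular. The support of each of $\mathbf z$ and $\boldsymbol\xi$ is the closure of a bounded open set with Lipschitz boundary, for example a convex body. On its support, each has a Lipschitz density that is bounded away from 0.

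*Condition C3.* On these supports, $m$, $E(w|\mathbf z)$, $E(\mathbf xw|\mathbf z)$ and $v$ agree with functions on the whole space whose derivatives of order $r-1$ are locally Lipschitz. In case (b), $w(\mathbf x,\cdot)$ is Lipschitz near $\boldsymbol\zeta$ with a square integrable constant $\dot w(\mathbf x)$.

*Condition C4.* The moments $E\|\mathbf x\|^4$ and $EY^4$ are finite, and $E(\|\mathbf x\|^2|\mathbf z)$ and $E(\|\mathbf x\|^2|\boldsymbol\xi)$ are bounded. If $\boldsymbol\gamma$ is estimated, $E(\|\mathbf x\|^2\varepsilon^4)<\infty$.

*Condition C5.* Every bandwidth satisfies $h_k\to0$ and $nh_k^{2\max(d,2)}\to\infty$. In addition $nh_1^{4r}\to0$ and, for $l\geqslant2$,

$$nh_1^{2r}h_l^{2r}\to0,\qquad h_l^{2r}=o(nh_1^{2d+2}).$$

The displayed relations follow from the others whenever $nh_l^{4r}\to0$.

### A.3. Two general lemmas

Let $\Theta$ be a bounded subset of a separable real Hilbert space, with $0\in\Theta$. For $a:\Theta\to\mathbb R$, let $[a]$ be the infimum of $\sum_k\|\psi_k\|$ over finite families of vectors such that

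$$|a(\theta)-a(\theta')|\leqslant\sum_k|\langle\psi_k,\theta-\theta'\rangle|\qquad(\theta,\theta'\in\Theta).$$

Put $\|a\|_*=\sup|a|+[a]$, and note that $\|a\|_*\leqslant|a(0)|+C[a]$.

The quantity $[a]$ obeys the same rules as a Lipschitz constant. It is subadditive, it satisfies $[ab]\leqslant\sup|a|\,[b]+\sup|b|\,[a]$, and composition with a Lipschitz function multiplies it by at most the Lipschitz constant. For a function of $k$ coordinates, $[a]$ is at most $k$ times the ordinary Lipschitz constant.

**Lemma 1.** If $\eta_1,\ldots,\eta_n$ are independent and centred, and $a_1,\ldots,a_n$ are non-random, then

$$E\sup_\theta\Big|\sum_i\eta_ia_i(\theta)\Big|^2\leqslant C\sum_iE(\eta_i^2)\|a_i\|_*^2,$$

where $C$ depends only on the diameter of $\Theta$.

*Proof.* The sum at $\theta=0$ obeys the bound, so assume that $a_i(0)=0$. By symmetrization and Jensen's inequality, we may multiply the terms by independent standard normal variables $g_i$, at the cost of a factor $2\pi$.

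Choose non-zero vectors $\psi_{ik}$ for $a_i$ as in the definition of $[a_i]$, and put $\lambda_i=\sum_k\|\psi_{ik}\|$. With further independent standard normal variables $g_{ik}$, let

$$\Xi=\sum_{i,k}g_{ik}\eta_i(\lambda_i/\|\psi_{ik}\|)^{1/2}\psi_{ik}.$$

Condition on the $\eta_i$. By the Cauchy–Schwarz inequality, the increments of $\sum_ig_i\eta_ia_i(\theta)$ have no larger variance than those of $\langle\Xi,\theta\rangle$.

We use Fernique's comparison theorem (Ledoux and Talagrand, 1991, theorem 3.15). If centred Gaussian vectors satisfy $E(V_j-V_k)^2\leqslant E(V'_j-V'_k)^2$ for all $j,k$, then $E\max_{j,k}(V_j-V_k)^2\leqslant E\max_{j,k}(V'_j-V'_k)^2$. Applying it on finite sets that increase to a dense subset of $\Theta$ gives the bound

$$\operatorname{diam}(\Theta)^2E(\|\Xi\|^2|\eta)=\operatorname{diam}(\Theta)^2\sum_i\eta_i^2\lambda_i^2.$$

Take expectations and let $\lambda_i\downarrow[a_i]$. ∎

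**Lemma 2.** Let $K^*$ be a product of $d$ univariate Lipschitz functions with compact support, and let $(\mathbf z_j,\eta_j)$ be independent and identically distributed with $E\eta^2<\infty$. Put

$$F(\mathbf z)=(nh^d)^{-1}\sum_j\eta_jK^*\{(\mathbf z_j-\mathbf z)/h\}.$$

Then $F(\mathbf z)-EF(\mathbf z)=\langle\phi(\mathbf z),\alpha\rangle$ for all $\mathbf z$, in a Hilbert space, where $\phi(\mathbf z)$ is non-random, $\|\phi(\mathbf z)\|\leqslant C$ and $E\|\alpha\|^2\leqslant CE\eta^2/(nh^{2d})$. In particular, $\sup|F-EF|=o_p(1)$ if $nh^{2d}\to\infty$.

*Proof.* Each factor of $K^*$ and its derivative are square integrable, so its Fourier transform is integrable by the Cauchy–Schwarz inequality. Hence $K^*(\mathbf u)=\int\exp(\mathrm i\nu^{\mathrm T}\mathbf u)k(\nu)\,\mathrm d\nu$ with $k$ integrable. In $L_2(|k|\,\mathrm d\nu)$, with the real part of the usual inner product, take

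$$\phi(\mathbf z)(\nu)=e^{\mathrm i\nu^{\mathrm T}\mathbf z/h},\qquad \alpha(\nu)=\frac{k(\nu)}{|k(\nu)|}\frac1{nh^d}\sum_j\left\{\eta_je^{\mathrm i\nu^{\mathrm T}\mathbf z_j/h}-E(\eta_je^{\mathrm i\nu^{\mathrm T}\mathbf z_j/h})\right\}.$$

For each $\nu$, $E|\alpha(\nu)|^2\leqslant E\eta^2/(nh^{2d})$. ∎

### A.4. Smoothing matrices and weights

The finite dimensional arguments of equation (3) are $\mathbf b$ and the preliminary estimates. Treat them as free variables, and let $t$ list their deviations from their limits, multiplied by $\sqrt n$. It suffices to work uniformly over $\|t\|\leqslant R$, for each fixed $R$.

We write $a\lesssim b$ if $|a|\leqslant O_p(1)b$ with probability tending to 1. All $O_p$- and $o_p$-terms are uniform in the observation labels and the parameters. When both sides depend only on the covariates, or only on the indices, the factor can be chosen likewise and taken outside conditional expectations. Conditional moment bounds become bounds in probability through Markov's inequality.

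Products of $n$-vectors are entrywise, $\|y\|_k=(n^{-1}\sum_i|y_i|^k)^{1/k}$, and $\|y\|$ is the Euclidean norm. Set

$$\delta=n^{-1/2},\qquad s_i=1+\|\mathbf x_i\|,\qquad M_i=m(\mathbf z_i),\qquad \tau=n^{-1/4}+\max_{l\geqslant2}h_l^r.$$

For a smoother with bandwidth $h$, let $N=nh^d$. When the index is $\boldsymbol\xi$, read $\boldsymbol\xi$ and its dimension for $\mathbf z$ and $d$. Conditions C4 and C5 give $\max_is_i=o_p(n^{1/4})$ and

$$N^{-1/2}+\delta/h=o(n^{-1/4}),\qquad n^{-1/4}=o(h),\qquad \delta s_i/h=o_p(1),\tag{6}$$

$$nh_1^r\tau=o(\sqrt n),\qquad \tau h_1^{-d-1}=o(\sqrt n).\tag{7}$$

For a smoother fitted at $\mathbf b_1$ and evaluated at $\mathbf b_2$, put $\mathbf u_{ij}=(\mathbf b_1^{\mathrm T}\mathbf x_j-\mathbf b_2^{\mathrm T}\mathbf x_i)/h$. For a known index $\boldsymbol\xi$, put $\mathbf u_{ij}=(\boldsymbol\xi_j-\boldsymbol\xi_i)/h$. If $P$ lists the monomials up to the fitted degree, response $j$ enters the fitted coefficients at point $i$ with the weights

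$$N^{-1}\Gamma_i^{-1}(PK)(\mathbf u_{ij}),\qquad \Gamma_i=N^{-1}\sum_j(PP^{\mathrm T}K)(\mathbf u_{ij}).\tag{8}$$

Let $L(t)$ be the resulting $n\times n$ matrix for $\hat m$, and $D(t)$ that for one fixed coordinate of $\hat{\mathbf m}_1$. Write $m'_i$ for the same coordinate of $\mathbf m_1(\mathbf z_i)$, and $G_l(t)$ for the smoother with bandwidth $h_l$, $l\geqslant2$. The entries of $L$, $h_1D$ and $G_l$ are all components of expression (8). Define

$$\rho=(I-L)M,\qquad \mu=DM.$$

Finally, let $H_{ij}=N^{-1}\bar K\{(\mathbf z_j-\mathbf z_i)/h\}$. Here $\bar K$ is a product of even, compactly supported Lipschitz functions with values in $[0,1]$ that equal 1 on $[-2,2]$. Thus $H$ is symmetric and $H_{ij}\leqslant1/N$.

**Lemma 3.** Under conditions C1–C5, the following statements hold.

(i) For $G=L$, $h_1D$ or $G_l$,

$$\sum_jH_{ij}(s_j^2+\varepsilon_j^2)\lesssim1,\qquad G_{ij}\lesssim H_{ij},\qquad [G_{ij}]\lesssim(\delta/h)(s_i+s_j)H_{ij}.$$

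For all vectors $y$, $\|Hy\|_k\lesssim\|y\|_k$ and $\|\{G(t)-G(0)\}y\|_2\lesssim(\delta/h)\|y\|_2$.

(ii) With $h=h_1$,

$$\rho_i(0)\lesssim h^r,\qquad[\rho_i]\lesssim\delta s_i,\qquad\mu_i(0)-m'_i\lesssim h,\qquad[\mu_i]\lesssim\delta s_i/h.$$

(iii) $\sum_is_i|D_{ii}(0)|\lesssim h_1^{-d}$.

(iv) Let $\eta$ be a square integrable function of $(\mathbf x,Y)$ whose regression $\bar\eta$ on the index of $G_l$ is smooth as in C3. Then

$$\{G_l(0)\eta-\bar\eta\}_i=o_p(1),\qquad\|s\{G_l(t)\eta-\bar\eta\}\|_1\lesssim\tau.$$

Also $\{G_l(0)(\eta-\bar\eta)\}_i=\langle\phi_i,\alpha\rangle$, where $\phi_i$ depends only on the covariates, $\|\phi_i\|\lesssim1$ and $\|\alpha\|=o_p(1)$.

*Proof.* (i) Lemma 2 gives the first bound. Writing $f_1$ for the density of the index, it also gives

$$\Gamma_i(0)=\int(PP^{\mathrm T}K)(\mathbf u)f_1(\mathbf z_i+h\mathbf u)\,\mathrm d\mathbf u+o_p(1).$$

Because the boundary is Lipschitz, $K(\mathbf u)f_1(\mathbf z_i+h\mathbf u)$ is bounded below on some ball of fixed radius. No non-zero polynomial vanishes on a ball, so by compactness the eigenvalues of the integral are bounded away from 0.

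By expression (6), varying $t$ moves each $\mathbf u_{ij}$ by $o_p(1)$. Hence $K(\mathbf u_{ij})$ vanishes for all $t$ unless $H_{ij}=1/N$. Since $K$ is Lipschitz, the entries of $\Gamma_i$ have $[\,\cdot\,]\lesssim\delta s_i/h=o_p(1)$. Thus $\Gamma_i^{-1}$ is bounded and obeys the same estimate, and the product rule gives the bounds on $G_{ij}$.

The matrix $H$ has bounded row and column sums, so it is bounded in every $\|\cdot\|_k$. For the last claim, sum over $i$ the Cauchy–Schwarz bound

$$\Big\{\sum_jH_{ij}(s_i+s_j)|y_j|\Big\}^2\lesssim s_i^2\sum_jH_{ij}y_j^2.$$

(ii) The fit reproduces polynomials of degree $r-1$, so Taylor's theorem gives the bounds at $t=0$. For every $t$,

$$\rho_i=\sum_jL_{ij}(M_i-M_j),\qquad \mu_i=\sum_jD_{ij}(M_j-M_i).$$

Since $M_j-M_i\lesssim h$ when $H_{ij}>0$, part (i) gives the other two bounds.

(iii) Take $P$ of degree $r-1$ and put $\omega_i=\|\Gamma_i(0)-f_1(\mathbf z_i)\int PP^{\mathrm T}K\|$, so that $\omega_i\lesssim1$. Outside a boundary strip of volume $O(h)$, a bias and variance calculation gives $E(\omega_i|\mathbf x_i)=O(h+N^{-1/2})=O(h)$. Inside the strip this conditional mean is $O(1)$. As $E(s_i|\mathbf z_i)$ is bounded, $\|s\omega\|_1\lesssim h$.

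By symmetry of $K$, neither $\int PP^{\mathrm T}K$ nor its inverse links monomials of even and odd degree. Expression (8) therefore gives $D_{ii}(0)\lesssim\omega_i/(Nh)$, and the claim follows.

(iv) Define $\omega_i$ as above, with bandwidth $h_l$. The same parity argument gives $\sum_jG_{l,ij}(0)\pi(\mathbf u_{ij})\lesssim\omega_i$ for each monomial $\pi$ of the odd degree $r-1$. Lower degrees are reproduced exactly, so

$$\{G_l(0)\bar\eta-\bar\eta\}_i\lesssim h^{r-1}\omega_i+h^r.$$

For the noise, apply lemma 2 to each component of $PK$ and absorb $\Gamma_i(0)^{-1}$ into $\phi_i$. This proves the representation and the first claim.

Taking variances given the indices yields $\|G_l(0)(\eta-\bar\eta)\|_2\lesssim N^{-1/2}$. By part (i), changing 0 to $t$ costs $\lesssim\delta/h$ in the same norm. Hence $\|s\{G_l(t)\eta-\bar\eta\}\|_1\lesssim h^r+N^{-1/2}+\delta/h\lesssim\tau$. ∎

The next lemma reduces the three cases to one. From now on, $\Theta=\{(t,\alpha):\|t\|\leqslant R,\ \|\alpha\|\leqslant1\}$.

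**Lemma 4.** Under conditions C1–C5, there are functions $W_i$ on $\Theta$, determined by the covariates, such that $\|W_i-w_i\|_*=o_p(1)$. With probability tending to 1, for every $t$ there is an $\hat\alpha(t)$ in the unit ball with $\hat w_i=W_i\{t,\hat\alpha(t)\}$ for all $i$. Moreover, $\|s(\hat w-w)\|_1\lesssim\tau$.

*Proof.* In cases (a) and (b), take the weights themselves. In case (b), $\|W_i-w_i\|_*\lesssim\delta\dot w(\mathbf x_i)=o_p(1)$, which also gives the last claim.

In case (c), put $\eta=\varepsilon^2-\sigma^2$, $\Delta=\tilde\varepsilon^2-\varepsilon^2$ and $\kappa_i=E(\varepsilon_i^4|\mathbf x_i)$. For the preliminary fit, $\tilde\varepsilon-\varepsilon=\rho-L\varepsilon$, so lemma 3 gives

$$\tilde\varepsilon_i-\varepsilon_i\lesssim h_1^r+\delta s_i/h_1+|\{L(0)\varepsilon\}_i|.$$

The last term has conditional fourth moment $\lesssim N^{-2}+N^{-3}(H\kappa)_i$. Hence $\|\tilde\varepsilon-\varepsilon\|_4\lesssim n^{-1/4}$, and Hölder's inequality gives $\|\Delta\|_2\lesssim n^{-1/4}$.

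Now let $G=G_4$, and let $h$, $N$ and $H$ refer to this smoother. Then

$$\hat v-G(t)\sigma^2=G(0)\eta+G(0)\Delta+\{G(t)-G(0)\}(\eta+\Delta).\tag{9}$$

We claim that each term on the right has $i$th entry $\langle\phi_i,\alpha\rangle$, where $\phi_i$ depends only on the covariates and not on $t$, $\|\phi_i\|\lesssim1$ and $\|\alpha\|=o_p(1)$.

For the first term this is lemma 3(iv). For the second, let $\phi_i$ be $\sqrt N$ times row $i$ of $G(0)$, and let $\alpha=\Delta/\sqrt N$. Then $\|\alpha\|^2\lesssim\sqrt n/N\to0$.

The third term vanishes unless $\boldsymbol\gamma$ is estimated. Let $\phi_i$ be the $i$th unit vector and $\alpha$ the term itself. By lemma 3(i), its $\Delta$-part has Euclidean norm $\lesssim\|\Delta\|_2/h=o_p(1)$. For its $\eta$-part, lemma 1 applied to each row gives

$$E\Big[\sup_t\|\{G(t)-G(0)\}\eta\|^2\,\Big|\,\mathbf x_1,\ldots,\mathbf x_n\Big]\lesssim\frac{\delta^2}{h^2}\sum_{i,j}H_{ij}^2(s_i+s_j)^2\kappa_j\lesssim\frac{\|s^2\kappa\|_1}{Nh^2}=o_p(1).$$

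This proves the claim.

In the direct sum of the three spaces, entry $i$ of equation (9) is $\langle\phi_i,\alpha(t)\rangle$. Choose constants $\epsilon_n\downarrow0$ such that $\sup_t\|\alpha(t)\|\leqslant\epsilon_n$ with probability tending to 1, and set

$$W_i(t,\alpha)=\frac1{\{G(t)\sigma^2\}_i+\epsilon_n\langle\phi_i,\alpha\rangle},\qquad\hat\alpha(t)=\alpha(t)/\epsilon_n.$$

By lemma 3(i) and (iv), the denominator differs from $v_i$ by $o_p(1)$ in $\|\cdot\|_*$. Since $v$ is bounded below, $\|W_i-w_i\|_*=o_p(1)$.

Finally, $\hat v-v=\{G(t)\varepsilon^2-v\}+G(t)\Delta$. Lemma 3 and the bound on $\|\Delta\|_2$ give $\|s(\hat w-w)\|_1\lesssim\|s(\hat v-v)\|_1\lesssim\tau$. ∎

### A.5. Proof of theorem 1

Fix a component of $\mathbf U_n$. It involves one coordinate $X$ of $\mathbf x$ and one slope matrix $D$. Define

$$c_i(\theta)=W_i\left[X_i-\frac{\{G_3(XW)\}_i}{(G_2W)_i}\right],\qquad c_i^0=w_i\left\{X_i-\frac{E(Xw|\mathbf z_i)}{E(w|\mathbf z_i)}\right\},$$

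and let $\hat c_i=c_i\{t,\hat\alpha(t)\}$. By lemmas 3 and 4, the numerator and denominator in $c_i$ are within $o_p(1)$ of their limits in $\|\cdot\|_*$. At $\hat\alpha(t)$, their errors are $\lesssim\tau$ in $\|\cdot\|_1$. Since $E(w|\mathbf z)$ is bounded below,

$$\|c_i-c_i^0\|_*=o_p(1)s_i,\qquad\|\hat c-c^0\|_1\lesssim\tau.\tag{10}$$

From here on, $h$, $N$ and $H$ refer to $h_1$. Given the indices, the $c_i^0$ are independent and centred, with bounded variances. Thus, for any matrix $F$ determined by the indices and satisfying $F_{ij}\lesssim H_{ij}$,

$$\|F^{\mathrm T}c^0\|_2\lesssim N^{-1/2}.\tag{11}$$

Put $Q=(I-L)^{\mathrm T}\operatorname{diag}(c)D$. The chosen component of $\mathbf U_n$ is the value at $\theta=\{t,\hat\alpha(t)\}$ of

$$Y^{\mathrm T}QY=M^{\mathrm T}QM+\varepsilon^{\mathrm T}(Q+Q^{\mathrm T})M+\sum_{j\ne k}Q_{jk}\varepsilon_j\varepsilon_k+\sum_jQ_{jj}\varepsilon_j^2.$$

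We take the four terms in turn.

*Step 1: the first term gives $\mathbf A$.* It equals $\sum_i\hat c_i\mu_i\rho_i$. Split $\rho_i$ into $\rho_i(0)$ and $\rho_i-\rho_i(0)$.

In the first part, replacing $\hat c_i\mu_i$ by $c_i^0\mu_i(0)$ costs $\lesssim nh^r\tau=o(\sqrt n)$, by expressions (7) and (10) and lemma 3(ii). What remains is a sum of independent centred terms given the indices, and is $\lesssim\sqrt n\,h^r$.

In the second part, replacing $\hat c_i\mu_i$ by $c_i^0m'_i$ costs $o_p(1)\delta\sum_is_i^2=o_p(\sqrt n)$. Let

$$T_{ij}=M_j-M_i-\mathbf m_1^{\mathrm T}(\mathbf z_i)(\mathbf z_j-\mathbf z_i),$$

which is $\lesssim h^2$ when $H_{ij}>0$. Suppose that $\hat m$ is fitted at $\mathbf b_1$. Because $\sum_jL_{ij}\mathbf u_{ij}=\mathbf 0$ for every $t$,

$$\rho_i-\rho_i(0)=-\mathbf m_1^{\mathrm T}(\mathbf z_i)(\mathbf b-\boldsymbol\beta)^{\mathrm T}\mathbf x_i+\mathbf m_1^{\mathrm T}(\mathbf z_i)(\mathbf b_1-\boldsymbol\beta)^{\mathrm T}\sum_jL_{ij}\mathbf x_j-\sum_j\{L_{ij}-L_{ij}(0)\}T_{ij}.$$

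Multiply by $c_i^0m'_i$ and sum over $i$. The last term contributes $\lesssim\sqrt n\,h$. In the middle term, $L$ may be replaced by $L(0)$ at a cost of $o_p(\sqrt n)$, after which inequality (11) gives a bound of order $\sqrt{n/N}$. By the law of large numbers and equation (2), the first term gives the required component of $n\mathbf A\operatorname{vecl}(\mathbf b-\boldsymbol\beta)+o_p(\sqrt n)$.

*Step 2: the second term gives the score.* It equals $\varepsilon^{\mathrm T}\ell$, where

$$\ell=c\mu-L^{\mathrm T}(c\mu)+D^{\mathrm T}(c\rho).$$

Put $\ell^0=c^0m'-L(0)^{\mathrm T}(c^0m')$. Lemma 3(ii) gives $\|\mu_i-m'_i\|_*=o_p(1)$ and $\|\rho_i\|_*=o_p(h)$. Together with expression (10) and lemma 3(i), this yields $\|\ell_j-\ell_j^0\|_*=o_p(1)s_j$.

Lemma 1, applied given the covariates, shows that $\varepsilon^{\mathrm T}(\ell-\ell^0)=o_p(\sqrt n)$ uniformly on $\Theta$. By inequality (11), $\varepsilon^{\mathrm T}L(0)^{\mathrm T}(c^0m')$ has conditional variance $\lesssim n/N$. There remains $\sum_i\varepsilon_ic_i^0m'_i$, the required component of $\sum_i\mathbf S_i$.

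*Step 3: the third term is negligible.* Choose a set $\mathcal I\subset\{1,\ldots,n\}$ by independent fair coin tosses, and let $\varepsilon'$ be $\varepsilon$ with the entries in $\mathcal I$ set to 0. The third term is four times the average over $\mathcal I$ of $\sum_{j\in\mathcal I}\varepsilon_j(Q\varepsilon')_j$.

Fix $\mathcal I$, and condition on the covariates and $\varepsilon'$. By lemma 1, the supremum of this sum has mean square

$$\lesssim\sum_j\|(Q\varepsilon')_j\|_*^2\lesssim\sum_is_i^2\|(D\varepsilon')_i\|_*^2.$$

By lemma 3(i),

$$\|(D\varepsilon')_i\|_*\lesssim|\{D(0)\varepsilon'\}_i|+\delta h^{-2}\sum_jH_{ij}(s_i+s_j)|\varepsilon'_j|.$$

Average over $\varepsilon'$, and then over $\mathcal I$ by Jensen's inequality. Given the covariates, the supremum of the third term has mean square

$$\lesssim\sum_is_i^2\left(\frac1{Nh^2}+\frac{s_i^2}{nh^4}\right)=o_p(n).$$

*Step 4: the fourth term is negligible.* We have $Q_{jj}=\hat c_jD_{jj}-\sum_i\hat c_iL_{ij}D_{ij}$. By lemma 3(i) and (iii), the conditional mean of $\sum_j\varepsilon_j^2s_j\sup_t|D_{jj}|$ is $\lesssim h^{-d}+\tau h^{-d-1}=o(\sqrt n)$. This disposes of the first part.

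For the second part, note that $L_{ij}D_{ij}\lesssim H_{ij}/(Nh)$. Replacing $\hat c$ by $c^0$ costs

$$\lesssim(Nh)^{-1}\sum_i|\hat c_i-c_i^0|\sum_jH_{ij}\varepsilon_j^2\lesssim\tau h^{-d-1}.$$

Then replacing $t$ by 0 costs $\lesssim(Nh)^{-1}(\delta/h)\sum_js_j\varepsilon_j^2\lesssim\tau h^{-d-1}$. Inequality (11), with $F_{ij}=NhL_{ij}(0)D_{ij}(0)$, shows that the rest is $\lesssim h^{-d-1}\|\varepsilon^2\|_2N^{-1/2}\lesssim\tau h^{-d-1}$. All three bounds are $o(\sqrt n)$ by expression (7). This proves expansion (4).

*Step 5: the roots.* Write $\mathbf a=\sqrt n\operatorname{vecl}(\mathbf b-\boldsymbol\beta)$. On $\|\mathbf a\|\leqslant R$, the map

$$\mathbf a\mapsto\mathbf a-n^{-1/2}\mathbf A^{-1}\mathbf U_n(\mathbf b)$$

is continuous with probability tending to 1, and it equals $-n^{-1/2}\mathbf A^{-1}\sum_i\mathbf S_i+o_p(1)$. For large $R$ it therefore sends the ball into itself with limiting probability arbitrarily near 1. Brouwer's fixed point theorem supplies a root-$n$-consistent root.

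For any such root, expansion (4) gives

$$\sqrt n\operatorname{vecl}(\hat{\boldsymbol\beta}-\boldsymbol\beta)=-n^{-1/2}\mathbf A^{-1}\sum_i\mathbf S_i+o_p(1),$$

and the central limit theorem applies. If $w=1/\sigma^2$, the influence function is $\mathbf B^{-1}\mathbf S_{\mathrm{eff}}$, the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, lemma 25.23). ∎

### A.6. Proof of proposition 1

The published conditions are checked directly, and $-\mathbf A=\mathbf B=1$. Write $\mathbf b=(1,t/\sqrt n)^{\mathrm T}$ and $h=h_1$, so that $Nh^2=1$.

The covariates are bounded, $\delta/h\to0$ and $nh^2\to\infty$. Hence the proofs of lemma 3(i) and (ii) still apply, with non-random constants on events of probability tending to 1. Expressions (10) and (11) hold with $c_i^0=X_{2i}$. Since $m$ is linear, $\rho(0)=0$, so steps 1 and 2 above also apply. They give

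$$U_n=\sum_i\varepsilon_iX_{2i}-\sqrt n\,t+\varepsilon^{\mathrm T}Q(t)\varepsilon+o_p(\sqrt n).$$

Let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm. Lemma 3(i) gives $\|D\|_{\mathrm F}^2\lesssim n$ and $\|\partial Q/\partial t\|_{\mathrm F}=o_p(\sqrt n)$. Integrating the derivative over $|t|\leqslant R$ shows that $\varepsilon^{\mathrm T}Q\varepsilon-\operatorname{tr}Q$ varies by only $o_p(\sqrt n)$.

Next, $\operatorname{tr}Q=\sum_ic_i(D_{ii}-\sum_jL_{ij}D_{ij})$, and expression (8) gives

$$D_{ii}-\sum_jL_{ij}D_{ij}\lesssim\frac1{Nh}\sum_{k=1}^2\Big|N^{-1}\sum_ju_{ij}K^k(u_{ij})\Big|.$$

The density of $\mathbf b^{\mathrm T}\mathbf x$ is constant away from the ends of its support. For $z_i$ outside a boundary strip of width $2h$, the inner sums and their $t$-derivatives are therefore centred given $\mathbf x_i$. Integrating again, we find that their suprema, after division by $N$, have mean $O(N^{-1/2})$. Thus

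$$\sup_t|\operatorname{tr}Q|\lesssim n(Nh)^{-1}(N^{-1/2}+h)=O(n^{1/3}).$$

Consequently $n^{-1/2}U_n=V_n-t+o_p(1)$, where

$$V_n=n^{-1/2}\Big\{\sum_i\varepsilon_iX_{2i}+\varepsilon^{\mathrm T}Q(0)\varepsilon-\operatorname{tr}Q(0)\Big\}=O_p(1).$$

Root-$n$-consistent roots therefore exist, and each has $t=V_n+o_p(1)$.

It remains to find the variance of $V_n$. Evaluate all matrices at $t=0$, and put $Q^0=\operatorname{diag}(X_2)D$. Then $\|Q-Q^0\|_{\mathrm F}=o_p(\sqrt n)$, by expression (10) and because

$$E(\|L^{\mathrm T}Q^0\|_{\mathrm F}^2\,|\,z_1,\ldots,z_n)=\sum_{i,j,k}L_{ij}^2D_{ik}^2\lesssim n/N.$$

Given the covariates, the variance of $V_n$ is

$$1+\frac{\|Q+Q^{\mathrm T}\|_{\mathrm F}^2}{2n}=1+\frac{\|D\|_{\mathrm F}^2}n+\frac1n\sum_{i,j}X_{2i}X_{2j}D_{ij}D_{ji}+o_p(1).$$

Given the indices, the double sum has mean and variance $\lesssim n^{1/3}$, so it is negligible. Also $\sum_jD_{ij}(z_j-z_i)=1$, so the Cauchy–Schwarz inequality gives $1\lesssim Nh^2\sum_jD_{ij}^2$. Hence $\|D\|_{\mathrm F}^2/n$ is bounded away from 0.

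On covariate events of probability tending to 1, the second moment of $V_n$ thus exceeds 1 by a fixed amount. Its fourth moment is bounded there, because it is a quadratic polynomial in normal variables with mean 0 and bounded variance. By uniform integrability, $V_n$ cannot converge in distribution to $N(0,1)$. ∎
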